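\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\ee}{\mathbb{E}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\cP}{c_{\rm P}}
\newcommand{\cC}{c_{\rm C}}
\newcommand{\cT}{c_{\rm T}}
\newcommand{\cG}{c_{\rm G}}
\newcommand{\cI}{c_{\rm I}}
\newcommand{\cLS}{c_{\rm LS}}

\title[Concentration on vertex-transitive graphs]{Concentration, spectral gap and isoperimetry on vertex-transitive graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

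\begin{abstract}
On a finite connected vertex-transitive graph of bounded degree, concentration of measure implies a spectral gap and an isoperimetric inequality. If all $1$-Lipschitz functions have variance at most $\sigma^2$, then the Poincar\'e constant is $O(\sigma^3)$ and the inverse conductance is $O(\sigma^2)$. Both bounds are attained. Up to constant factors, they and two classical inequalities are the only relations between these three quantities on such graphs. In the same class we find the optimal bounds on the Poincar\'e constant in terms of the transportation-entropy, transportation-information and generalized Cheeger constants. The exponents are $3/2$, $3/5$ and $6/5$.
\end{abstract}

\maketitle

\noindent {\bf MSC 2020 :} 60E15; 05C81; 05C25; 39B62.

\medskip
\noindent{\bf Keywords :} vertex-transitive graph; concentration of measure; Poincar\'e inequality; isoperimetry; transport inequality.

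\section{Introduction}

Consider a finite connected regular graph $G=(V,E)$ of degree $d$, where $E$ is the set of oriented edges. We write $\rho$ for the graph distance, $D$ for the diameter and $\mu$ for the uniform probability on $V$. For $\e=(x,y)\in E$ put $Q(\e)=1/|E|$ and $D_\e f=f(y)-f(x)$. The Dirichlet form of the Laplacian is
$$
\EE(f,f)=\frac12\sum_{\e\in E}(D_\e f)^2Q(\e).
$$
The Poincar\'e constant $\cP$, the log-Sobolev constant $\cLS$ and the inverse conductance $\cC$ are the best constants in
\begin{gather*}
\Var_\mu(f)\le \cP\,\EE(f,f),\qquad {\rm Ent}_\mu(f^2)\le 2\cLS\,\EE(f,f),\\
\mu(A)\le \cC\, Q(\partial A)\quad\text{whenever }\mu(A)\le 1/2,
\end{gather*}
where $\partial A$ is the set of edges leaving $A$.

A second family of constants describes Lipschitz functions. The {\it spread constant} of Alon, Boppana and Spencer \cite{ABS} is
$$
\sigma^2=\max\{\Var_\mu(g):\ g \text{ is $1$-Lipschitz}\}.
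$$
Let $W_1$ be the Wasserstein distance for $\rho$, and $H$ the relative entropy. We denote by $\cT$, $\cG$ and $\cI$ the best constants such that, for all probability densities $f$,
\begin{gather*}
W_1(f\mu,\mu)^2\le 2\cT\,H(f\mu|\mu),\qquad
W_1(f\mu,\mu)^2\le 2\cG\,\EE(\sqrt f,\sqrt f),\\
W_1(f\mu,\mu)\le \frac{\cI}{2}\sum_{\e\in E}|D_\e f|Q(\e).
\end{gather*}
These are the transportation-entropy inequality, the transportation-information inequality and the generalized Cheeger inequality. The first is equivalent to Gaussian concentration of $\mu$ \cite{BG}, and the second to Gaussian concentration of time averages of the random walk \cite{GLWY}. On every graph,
\begin{equation}\label{classical}
2\sigma^2\le \cP\le 2\cC^2,\qquad \cC\le 2\cP,\qquad \sigma^2\le \cT,\qquad \cG\le \cI^2 ;
\end{equation}
see \cite{AM,BHT,Led} and \cite[Section 3.3]{MWW}.

\vskip0.3cm
That a spectral gap implies concentration goes back to Gromov and V.~Milman \cite{GM} and to Alon and V.~Milman \cite{AM}. In general there is no converse. E.~Milman \cite{Mil09,Mil10} proved a converse on manifolds of nonnegative Ricci curvature. There the analogues of $\sigma^2$, $\cP$ and $\cC^2$ are comparable, so that $\sigma$ may replace the diameter in the classical eigenvalue and isoperimetric bounds. Related results for nonnegatively curved Markov chains are due to Erbar and Fathi \cite{EF} and to M\"unch and Salez \cite{MS}.

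For diameter bounds, symmetry serves as well as curvature. On a vertex-transitive graph the path method gives $\cP=O(dD^2)$ and $\cC=O(dD)$; see Aldous \cite{Ald}, Babai and Szegedy \cite{BS}, and Diaconis and Saloff-Coste \cite{DSC93}. Ma, Wang and Wu \cite{MWW} extended the method to transport inequalities and obtained $\cI=O(dD^2)$ and $\cG=O(dD^4)$. These bounds are of the right order on the circle, but far from it on expanders, where $\sigma$ is much smaller than $D$.

\vskip0.3cm
Our purpose is to determine how much of Milman's theorem survives when curvature is replaced by symmetry. We prove that on vertex-transitive graphs of bounded degree
\begin{equation}\label{main}
\cC\lesssim\sigma^2,\qquad \cP\lesssim \sigma^3\le \cT^{3/2},\qquad \cP\lesssim \cG^{3/5}\le \cI^{6/5},
\end{equation}
and that each of these bounds is attained, up to a constant factor, by Cayley graphs of bounded degree. In particular $\cP$ and $\sigma^2$ need not be comparable. We also determine the whole range of $(\sigma,\cP,\cC)$ on this class, up to constant factors. For the log-Sobolev constant our answer is only partial: it is bounded by a power of $\cT$, and the best exponent lies between $2$ and $5/2$.

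The bounds \eqref{main} come from a short Gaussian projection argument. The main work is the construction of the extremal graphs. Their concentration is proved with random paths, whose cost is measured by length and by relative entropy.

\vskip0.3cm
Section 2 contains the proof of \eqref{main}. The extremal graphs are constructed in Section 3. Section 4 gives further examples and the range of $(\sigma,\cP,\cC)$.

The letters $c,C$ denote positive absolute constants which may change from line to line, and $\asymp$ means equality up to such constants.

\section{From concentration to the spectral gap}

\subsection{Poincar\'e and Cheeger inequalities}
In this section $G$ is vertex-transitive. Let $b(R)$ be the number of vertices in a closed ball of radius $R$. The {\it index} $\iota$ of $G$ is the number of non-oriented edges divided by the size of their smallest orbit under ${\rm Aut}(G)$. Thus $\iota\le d$, and $\iota=1$ if $G$ is edge-transitive. Put
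$$
\beta=\iota\log(d+1).
$$

\begin{thm}\label{thm-up}
On every finite connected vertex-transitive graph,
$$
\cP\le 3000\,\iota\,\sigma^2\log\big(2b(5\sigma)\big),\qquad
\cC\le 1200\,\iota\,\sigma\log\big(2b(5\sigma)\big).
$$
In particular $\cP\le C\beta\sigma^3$ and $\cC\le C\beta\sigma^2$.
\end{thm}

We project an equivariant Euclidean embedding on a Gaussian direction. Both ingredients are standard; see \cite{LP} for the embedding and \cite{ARV,NRS} for the projection. The point to observe is that the union bound is needed only inside one ball of radius $5\sigma$.

\begin{lem}\label{lem-proj}
Let $F:V\to\rr^N$ satisfy $|F(x)|=1$ for all $x$, and $\mu(F)=0$. Put $\omega(R)=\max\{|F(x)-F(y)|:\rho(x,y)\le R\}$. Suppose that $\tau>0$ and
\begin{equation}\label{tau}
\mu(g\phi)\le\tau\|\phi\|_{L^2(\mu)}
\end{equation}
for every $1$-Lipschitz $g$ and every $\phi=\langle F,u\rangle$ with $u\in\rr^N$. Then
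$$
\omega(5\tau)^2\log\big(2b(5\tau)\big)\ge \frac1{60}.
$$
In particular $5\tau\ge1$.
\end{lem}

\begin{proof}
Take $R=5\tau$ and let $u$ be a standard Gaussian vector, so that each $\phi(x)$ is a standard normal variable. Define
$$
O(x)=\max_{\rho(x,y)\le R}|\phi(y)-\phi(x)|,\qquad
g(x)=\min\big\{R,\ \rho(x,\{\phi\le0\})\big\}.
$$
The function $g$ is nonnegative and $1$-Lipschitz. It vanishes where $\phi\le0$, and equals $R$ where $\phi>O$. Hence $g\phi\ge R(\phi_+-O)$ everywhere. We integrate, take the expectation in $u$, and use the usual bound for a maximum of Gaussian variables:
$$
\tau\ge\ee\,\mu(g\phi)\ge R\left(\frac1{\sqrt{2\pi}}-\omega(R)\sqrt{2\log(2b(R))}\right).
$$
The inequality follows, since $\frac12(1/\sqrt{2\pi}-1/5)^2\ge1/60$. Finally, $\omega(R)=0$ for $R<1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-up}]
By the Cauchy--Schwarz inequality, \eqref{tau} always holds with $\tau=\sigma$.

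Let $\phi_1,\dots,\phi_N$ be an orthonormal basis in $L^2(\mu)$ of the eigenspace of the eigenvalue $1/\cP$, and put $F=(\phi_1,\dots,\phi_N)/\sqrt N$. The kernel $\langle F(x),F(y)\rangle$ is invariant under automorphisms, so $|F|\equiv1$. Moreover $|F(x)-F(y)|^2$ is constant on each orbit of edges, and its average over all edges is $2/\cP$. It is therefore at most $2\iota/\cP$ on every edge, and $\omega(R)^2\le 2\iota R^2/\cP$. Lemma \ref{lem-proj} gives
\begin{equation}\label{Ptau}
\cP\le 3000\,\iota\,\tau^2\log\big(2b(5\tau)\big)\le C\beta\tau^3
\end{equation}
for every $\tau$ satisfying \eqref{tau} on this eigenspace. In the last step we used $b(R)\le(d+1)^R$ and $5\tau\ge1$.

Next let $A$ be a set attaining $\cC$, with $p=\mu(A)\le1/2$, and put
$$
F(x)=\frac{\big(1_A(\gamma x)-p\big)_{\gamma\in{\rm Aut}(G)}}{\sqrt{p(1-p)|{\rm Aut}(G)|}}.
$$
Now $|F(x)-F(y)|^2$ itself satisfies the triangle inequality. It is invariant, and its average over the edges is $2Q(\partial A)/(p(1-p))\le4/\cC$. Hence $\omega(R)^2\le4\iota R/\cC$, and Lemma \ref{lem-proj} gives the bounds on $\cC$.
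\end{proof}

\subsection{Transportation inequalities}

\begin{thm}\label{thm-tr}
On every finite connected vertex-transitive graph,
$$
\cP\le C\beta\,\cT^{3/2},\qquad
\cP\le C\beta^{2/5}\cG^{3/5},\qquad
\cP\le C\beta^{2/5}\cI^{6/5}.
$$
\end{thm}

\begin{proof}
The first bound follows from $\sigma^2\le\cT$. Let $\mu(\phi)=0$ and let $g$ be $1$-Lipschitz. Applying the transportation-information inequality to the density $1+\varepsilon\phi$ and letting $\varepsilon\to0$, we find
\begin{equation}\label{lin}
\mu(g\phi)^2\le\frac{\cG}{2}\,\EE(\phi,\phi).
\end{equation}
So \eqref{Ptau} holds with $\tau^2=\cG/(2\cP)$, which gives $\cP^{5/2}\le C\beta\cG^{3/2}$. This is the second bound. The third follows from $\cG\le\cI^2$.
\end{proof}

\begin{cor}\label{cor-LS}
On the same graphs, $\cLS\le C\iota\log^3(d+1)\,\cT^{5/2}$.
\end{cor}

\begin{proof}
By transitivity and the triangle inequality, $W_1(\delta_x,\mu)\ge D/2$. Thus $D^2\le8\cT\log|V|$. Since $\log|V|\le D\log(d+1)$, we get $\log|V|\le8\cT\log^2(d+1)$. Now combine Theorem \ref{thm-tr} with the general bound $\cLS\le C\cP\log|V|$ of \cite[Corollary A.4]{DSC96}.
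\end{proof}

\section{Optimality of the exponents}

\begin{thm}\label{thm-ex}
For every integer $k\ge1$ and every odd $m\ge\max\{3,k^3\}$ there is a connected Cayley graph $G_{k,m}$ of degree at most $C$ such that
$$
\cC\asymp m,\qquad \cP\asymp m^2,\qquad \sigma^2\asymp\cT\asymp\frac{m^2}{k^2},\qquad
\cG\asymp\cI^2\asymp\frac{m^4}{k^2}.
$$
\end{thm}

For odd $k$ and $m=k^3$ this gives
$$
\cP\asymp\sigma^3\asymp\cT^{3/2}\asymp\cG^{3/5}\asymp\cI^{6/5}\asymp k^6.
$$
So a single family attains all the bounds on $\cP$ in \eqref{main}.

The graph $G_{k,m}$ is a torus of high dimension, with an expander attached to each point. The position in the expander determines the directions in which one may move on the torus. The random walk sees typical directions, and it needs time $m^2$ to relax. A path of length $k^2$ in the expander can reach a set of directions of probability $e^{-k^2}$. Such a choice of direction speeds up the passage between two large sets by a factor $k$.

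\subsection{Semidirect products}
We call a Cayley graph an {\it expander} if its degree and its Poincar\'e constant are bounded by absolute constants. On an expander $\Gamma$, every $1$-Lipschitz function satisfies
\begin{equation}\label{expconc}
\mu\big(e^{c|g-\mu(g)|}\big)\le C,
\end{equation}
and consequently the diameter is at most $C\log|\Gamma|$; see \cite{AM,Led}. Kassabov \cite{Kas} proved that the symmetric groups $S_n$ have generating sets which make them expanders. We always use these generators.

Let a finite group $\Gamma$, with symmetric generating set $S$, act on a finite abelian group $M$. For $W\subset M$, let $G(M,\Gamma,W)$ be the Cayley graph of $M\rtimes\Gamma$ with edges
$$
(z,\gamma)\sim(z,\gamma s)\quad(s\in S),\qquad
(z,\gamma)\sim(z\pm\gamma w,\gamma)\quad(w\in W).
$$
For a function $f$ on this graph, $\bar f(z)$ denotes the average of $f(z,\gamma)$ over $\gamma$. The following lemma is a form of the zig-zag principle of Alon, Lubotzky and Wigderson \cite{ALW}.

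\begin{lem}\label{lem-zz}
Let $\Gamma$ be an expander, $|W|\le2$, $w\in W$ and $p\in\{1,2\}$. If $(z,\gamma)$ is uniform, then
$$
\ee|f(z,\gamma)-\bar f(z)|^p+\ee|\bar f(z+\gamma w)-\bar f(z)|^p\le C\sum_{\e\in E}|D_\e f|^pQ(\e).
$$
\end{lem}

\begin{proof}
For the first term, apply the Cheeger inequality ($p=1$) or the Poincar\'e inequality ($p=2$) on each fiber $\{z\}\times\Gamma$. For the second, insert $f(z,\gamma)$ and $f(z+\gamma w,\gamma)$, and note that $(z+\gamma w,\gamma)$ is again uniform.
\end{proof}

\begin{lem}\label{lem-B}
If $n\equiv2\pmod4$, the group $\Gamma_n=\zz_2^n\rtimes S_n$ of signed permutations has generators which make it an expander.
\end{lem}

\begin{proof}
Consider $G(\zz_2^n,S_n,\{w\})$, where $w$ has the odd weight $n/2$. Let $\chi_I$ be the character of $\zz_2^n$ indexed by $I\ne\emptyset$, and let $\pi\in S_n$ be uniform. If $|I|=n$, then $\chi_I(\pi w)=-1$. Otherwise choose $i\in I$ and $j\notin I$. With probability at least $1/2$ the coordinates $i$ and $j$ of $\pi w$ differ, and then exchanging them changes the sign of $\chi_I(\pi w)$. In both cases $\ee\chi_I(\pi w)\le1/2$. Hence $\Var(\bar f)\le\ee(\bar f(z+\pi w)-\bar f(z))^2$, and Lemma \ref{lem-zz} gives $\cP\le C$.
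\end{proof}

\subsection{The graphs}
Put
$$
n=4k^3+2,\qquad n_j=\left\lceil\frac{k^3}{j^4}+\frac{k^2}{j^2}\right\rceil\quad(1\le j\le k).
$$
Then $\sum_j j^2n_j\le4k^3<n$. Let $v\in\zz^n$ have $n_j$ coordinates equal to $j$ for each $1\le j\le k$, and all other coordinates zero. Let $\one=(1,\dots,1)$. The group $\Gamma=\Gamma_n$ acts on $\zz^n$ and on $M=\zz_m^n$, and we define
$$
G_{k,m}=G(\zz_m^n,\Gamma_n,\{\one,v\}).
$$
This graph is connected, because $m$ is odd and the vectors $\gamma\one$ run over $\{\pm1\}^n$. Orbits of vectors with coordinates of many sizes also appear in Green's work on the width of transitive sets \cite{Gre}.

From $k^3\le m$ and $n\le6m$ we get
\begin{equation}\label{size}
k^2\le\frac mk,\qquad \log|V|\le Cm\log m\le Cm^{4/3}\le C\frac{m^2}{k^2}.
\end{equation}

\subsection{Biased random paths}
For a random variable $X$ with values in a finite set, $H(X)$ denotes the relative entropy of its law with respect to the uniform law. Similarly, $H(X\mid Y)$ is the mean relative entropy of the conditional law of $X$ given $Y$. With this convention, further conditioning increases $H(X\mid Y)$.

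\begin{lem}\label{lem-path}
Fix positive integers $a_1,\dots,a_T$ and vectors $w_1,\dots,w_T\in\{\one,v\}$. Let $Z_0\in M$ and $\gamma_1,\dots,\gamma_T\in\Gamma$ have any joint law, and put $Z_t=Z_{t-1}+a_t\gamma_tw_t$. Then, for every $1$-Lipschitz function $g$ on $G_{k,m}$,
$$
\ee|\bar g(Z_T)-\bar g(Z_0)|\le C\Big(\sum_{t=1}^Ta_t+H(Z_0,\gamma_1,\dots,\gamma_T)\Big).
$$
\end{lem}

\begin{proof}
Apply \eqref{expconc} on each fiber. The variational formula for the entropy shows that every random pair $(Z,\gamma)$ satisfies
$$
\ee|g(Z,\gamma)-\bar g(Z)|\le C\big(1+H(\gamma\mid Z)\big).
$$
The vertices $(Z_{t-1},\gamma_t)$ and $(Z_t,\gamma_t)$ are at distance at most $a_t$. Therefore
$$
\ee|\bar g(Z_t)-\bar g(Z_{t-1})|\le C\big(a_t+H(\gamma_t\mid Z_{t-1})+H(\gamma_t\mid Z_t)\big).
$$
We now use the chain rule forwards and backwards:
\begin{align*}
\sum_tH(\gamma_t\mid Z_{t-1})&\le\sum_tH(\gamma_t\mid Z_0,\gamma_1,\dots,\gamma_{t-1})\le H(Z_0,\gamma_1,\dots,\gamma_T),\\
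\sum_tH(\gamma_t\mid Z_t)&\le\sum_tH(\gamma_t\mid Z_T,\gamma_{t+1},\dots,\gamma_T)\le H(Z_T,\gamma_1,\dots,\gamma_T).
\end{align*}
The two right-hand sides are equal, because the two tuples correspond under a bijection of $M\times\Gamma^T$.
\end{proof}

We shall also need a noise which can be shifted at a quadratic cost in entropy.

\begin{lem}\label{lem-noise}
Let $p$ be the law of a sum of three independent uniform variables on $\{0,\dots,\ell-1\}$. Then, for every $t\in\zz$,
$$
\sum_{x\in\zz}\sqrt{p(x)p(x-t)}\ge1-\frac{Ct^2}{\ell^2}.
$$
\end{lem}

\begin{proof}
For $x$ in the support of $p$, let $\delta\le3\ell/2$ be the distance from $x$ to the complement of the support. If $\delta\le\ell$, then $p(x)=\delta(\delta+1)/(2\ell^3)$. Also $p$ is symmetric and unimodal, and its increments are at most $\ell^{-2}$ in absolute value. Hence
$$
p(x)\ge c\delta^2/\ell^3,\qquad |p(x\pm1)-p(x)|\le C\delta/\ell^3,
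$$
so that $(\sqrt{p(x\pm1)}-\sqrt{p(x)})^2\le C/\ell^3$. Thus a unit shift moves $\sqrt p$ by at most $C/\ell$ in $L^2(\zz)$, and a shift by $t$ moves it by at most $C|t|/\ell$. Expanding the square gives the claim.
\end{proof}

\subsection{Transportation-entropy inequality}

\begin{prop}\label{prop-T}
On $G_{k,m}$ we have $\cT\le Cm^2/k^2$.
\end{prop}

\begin{proof}
Let $g$ be $1$-Lipschitz, let $g_0$ be a median of $\bar g$, and let $r>0$. Consider the subsets $A=\{\bar g\le g_0\}$ and $B=\{\bar g\ge g_0+r\}$ of $M$. Assume $B\neq\emptyset$ and put $K=\max\{1,\log(|M|/|B|)\}$. We claim that
\begin{equation}\label{claim}
r\le C\,\frac mk\sqrt K .
\end{equation}
To prove this we construct two biased paths, one from $A$ and one from $B$, which end at the same point.

\smallskip
{\it Step 1. The starting points.} The uniform measure on the flat torus $(\rr/m\zz)^n$ satisfies Talagrand's inequality $W_2^2\le Cm^2H$, with $C$ independent of $n$. This follows from the log-Sobolev inequality on the circle, tensorization, and the theorem of Otto and Villani \cite{OV}.

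Since $m$ is odd, multiplication by $2$ is a bijection of $M$. Apply Talagrand's inequality to the unions of unit cubes centered at the points of $2^{-1}A$ and of $2^{-1}B$, and round to the centers. We obtain $Z_0$ uniform on $A$, $Z_0'$ uniform on $B$, and a random $\theta\in\zz^n$ with
$$
Z_0'-Z_0=2\theta\ \text{ in }M,\qquad \ee|\theta|^2\le C(m^2K+n)\le Cm^2K.
$$
We now condition on an event of probability at least $1/2$, given by Markov's inequality. After this,
\begin{equation}\label{start}
Z_0\in A,\quad Z_0'\in B,\quad H(Z_0)\le K+1,\quad H(Z_0')\le K+1,\quad |\theta|\le ka,
\end{equation}
where $a$ is a deterministic power of two with $1\le a\le Cm\sqrt K/k$.

Write $\theta=aj+\eta$, where $j_i$ is $\theta_i/a$ rounded towards zero. Then
$$
\sum_ij_i^2\le k^2,\qquad |\eta_i|\le a,\qquad |\eta|\le ka.
$$
The next two steps are carried out independently, given $(Z_0,Z_0',\theta)$.

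\smallskip
{\it Step 2. The large coordinates.} Let $I=\{i:j_i\ne0\}$ and
$$
\Omega=\{\gamma\in\Gamma:\ (\gamma v)_i=j_i\text{ for all }i\in I\}.
$$
For a uniform $\gamma$, reveal the coordinates $(\gamma v)_i$, $i\in I$, one at a time. At most $k^2/j_i^2$ coordinates of $j$ have absolute value $|j_i|$. So, as long as all revealed values are the required ones, at least $k^3/j_i^4$ entries of $v$ equal to $|j_i|$ remain unused. The next value is then the required one with probability at least
$$
\frac{k^3}{2nj_i^4}\ge\frac1{12j_i^4}\ge e^{-3j_i^2}.
$$
Hence $|\Omega|\ge e^{-3k^2}|\Gamma|$.

Choose $\gamma_1$ uniformly in $\Omega$. Let $\gamma_1'$ be $\gamma_1$ followed by the change of the signs of the coordinates in $I$. Each of the two has relative entropy at most $3k^2$, and
\begin{equation}\label{large}
a\gamma_1v-a\gamma_1'v=2aj.
\end{equation}
We set $a_1=a$ and $w_1=v$.

\smallskip
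{\it Step 3. The small coordinates.} Let $\ell=C_1a$, where the absolute constant $C_1$ is a power of two. By Lemma \ref{lem-noise} we can choose $C_1$ so that
$$
\sum_x\sqrt{p(x)p(x-t)}\ge1-\frac{t^2}{2a^2}\ge e^{-t^2/a^2}\qquad\text{for }|t|\le a.
$$
With $P=p^{\otimes n}$ it follows that
$$
\alpha:=\sum_{u\in\zz^n}\sqrt{P(u)P(u-\eta)}\ge e^{-k^2}.
$$
Let $U$ have the law $\alpha^{-1}\sqrt{P(u)P(u-\eta)}$, and put $U'=U-\eta$. The relative entropies of $U$ and $U'$ with respect to $P$ add up to $-2\log\alpha\le2k^2$.

Let $a_2,\dots,a_T$ be the list $1,2,4,\dots,\ell/2$ written three times, and let $w_2=\dots=w_T=\one$. Define $\Psi:\Gamma^{T-1}\to\zz^n$ by
$$
\sum_{t=2}^Ta_t\gamma_t\one=2\Psi(\gamma_2,\dots,\gamma_T)-3(\ell-1)\one .
$$
By binary expansion, $\Psi$ maps the uniform law to $P$. Choose $(\gamma_2,\dots,\gamma_T)$ uniformly in $\Psi^{-1}(U)$, and $(\gamma_2',\dots,\gamma_T')$ uniformly in $\Psi^{-1}(U')$. Each of the two tuples has relative entropy at most $2k^2$, and
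\begin{equation}\label{small}
\sum_{t=2}^Ta_t\gamma_t\one-\sum_{t=2}^Ta_t\gamma'_t\one=2\eta .
\end{equation}

\smallskip
{\it Step 4. Conclusion.} Define the paths $(Z_t)$ and $(Z_t')$ as in Lemma \ref{lem-path}. By \eqref{large} and \eqref{small},
$$
Z_T'-Z_T=2\theta-2aj-2\eta=0 .
$$
By \eqref{start} and the chain rule, $H(Z_0,\gamma_1,\dots,\gamma_T)\le K+1+5k^2$. The same holds for the second path, and $\sum_ta_t\le Ca$. Applying Lemma \ref{lem-path} to both paths, we get
$$
r\le\ee\big[\bar g(Z_0')-\bar g(Z_0)\big]\le C(a+k^2+K).
$$
By \eqref{size}, $k^2\le m/k$ and $\sqrt K\le Cm/k$. This proves \eqref{claim}.

The same argument applies to $-g$, so
$$
\mu(|\bar g-g_0|\ge r)\le Ce^{-ck^2r^2/m^2}.
$$
By \eqref{expconc}, $\mu(|g-\bar g|\ge r)$ is at most $Ce^{-cr}$, and it vanishes for $r>C\log|\Gamma|$. In view of \eqref{size}, it obeys the same Gaussian bound. So $g$ has Gaussian tails with variance parameter $Cm^2/k^2$. By the standard equivalence of subgaussian conditions,
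$$
\mu\big(e^{\lambda(g-\mu(g))}\big)\le e^{C\lambda^2m^2/k^2},\qquad\lambda\in\rr.
$$
The theorem of Bobkov and G\"otze \cite{BG} turns this into the bound on $\cT$.
\end{proof}

\subsection{Isoperimetric inequalities}

\begin{prop}\label{prop-iso}
On $G_{k,m}$, every set with $0<\mu(A)\le1/2$ satisfies
$$
\mu(A)\sqrt{\log(1/\mu(A))}\le Cm\,Q(\partial A).
$$
\end{prop}

\begin{proof}
Put $f=1_A$ and $L=\log(1/\mu(A))$. Let $\ell\ge2$ be a power of two. Let $\xi=\sum_ta_t\gamma_t\one$, where the $\gamma_t$ are independent and uniform, and $(a_t)$ is the list $1,2,\dots,\ell/2$ written twice. Let $z,\gamma,\gamma'$ be uniform and independent of $\xi$ and of each other. Lemma \ref{lem-zz} with $p=1$ and the triangle inequality give
\begin{equation}\label{iso1}
2\big(\mu(A)-\ee[\bar f(z)\bar f(z+\xi)]\big)=\ee|f(z,\gamma)-f(z+\xi,\gamma')|\le C\ell\,Q(\partial A).
\end{equation}

The coordinates of $\xi$ are independent. Each has the law of $2(X-X')$, where $X,X'$ are independent and uniform on $\{0,\dots,\ell-1\}$. Consider a character of $M$, and let $e^{\sqrt{-1}\,x_i}$, with $|x_i|\le\pi$, be its value at twice the $i$-th unit vector. Convolution with the law of $\xi$ multiplies this character by $\prod_i\Phi(x_i)$, where
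$$
\Phi(x)=\ee\cos\big(x(X-X')\big)=\left(\frac{\sin(\ell x/2)}{\ell\sin(x/2)}\right)^2 .
$$
If $2\pi/\ell\le|x|\le\pi$, then $\Phi(x)\le1/4$. If $|x|\le2\pi/\ell$, then $1-\Phi(x)\ge c\ell^2x^2$, as one sees by restricting the expectation to $\ell/4\le|X-X'|\le\ell/2$. Therefore
$$
\prod_i\Phi(x_i)\le\frac14+\prod_ie^{-s(1-\cos x_i)},\qquad s=c\ell^2.
$$
The last product is the multiplier of the semigroup $P_s$ in which each coordinate independently makes steps $\pm2$ at rate one.

The log-Sobolev constant of the cycle of length $m$ is at most $Cm^2$. By tensorization and hypercontractivity \cite{DSC96}, we have $\|P_{s/2}\bar f\|_2\le\|\bar f\|_q$ with $q=1+e^{-c\ell^2/m^2}$. Since $0\le\bar f\le1$, it follows that
$$
\ee[\bar f(z)\bar f(z+\xi)]\le\frac{\mu(A)}4+\mu(A)^{2/q}
=\mu(A)\left(\frac14+e^{-L\tanh(c\ell^2/2m^2)}\right).
$$
Take for $\ell$ the least power of two with $\ell\ge\max\{2,C_2m/\sqrt L\}$. For $y>0$ the function $L\mapsto L\tanh(y/L)$ is increasing, and $L\ge\log2$. So the last exponential is at most $3/5$ if the absolute constant $C_2$ is large. Then \eqref{iso1} gives $\mu(A)\le C\ell Q(\partial A)$. Finally $\ell\le Cm/\sqrt L$, because $L\le Cm^2$ by \eqref{size}.
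\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-ex}]
Propositions \ref{prop-T} and \ref{prop-iso}, together with \eqref{classical}, give the upper bounds on $\cT$, $\sigma^2$, $\cC$ and $\cP$. Let $g$ be $1$-Lipschitz and $0<\mu(A)\le1/2$. The same two propositions show that
$$
|{\rm Cov}_\mu(1_A,g)|\le\mu(A)\sqrt{2\cT\log(1/\mu(A))}\le C\frac{m^2}kQ(\partial A).
$$
The first and last terms do not change when $A$ is replaced by its complement, so the inequality between them holds for all $A$. Integrating over the level sets of a density $f$, and using Kantorovich duality, we get $\cI\le Cm^2/k$. Hence $\cG\le\cI^2\le Cm^4/k^2$.

For the lower bounds take $\phi(z,\gamma)=\cos(2\pi z_1/m)$, which has mean $0$ and variance $1/2$. For $w\in\{\one,v\}$ we have $|(\gamma w)_1|\le k$, and the mean of $(\gamma w)_1^2$ over $\gamma$ is $|w|^2/n\le1$. Hence $\EE(\phi,\phi)\le C/m^2$, and $g=m\phi/(2\pi k)$ is $1$-Lipschitz. It follows that $\cP\ge cm^2$ and $\sigma^2\ge cm^2/k^2$. By \eqref{lin}, also $\cG\ge cm^4/k^2$. The lower bounds on $\cC$, $\cT$ and $\cI$ now follow from \eqref{classical}.
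\end{proof}

\section{Examples and the range of the constants}

\subsection{Several examples}

\begin{example}[No symmetry]
Take two copies of a cubic expander graph on $N$ vertices. Remove an edge lying on a cycle from each, and reconnect the four endpoints by two edges between the copies. Then $\cP$ and $\cC$ are at least $cN$, while $\sigma^2\le\cT\le D^2\le C\log^2N$. So without transitivity there is no polynomial bound on $\cP$ or $\cC$ in terms of $\sigma$ or $\cT$.
\end{example}

\begin{example}[A cube of bounded degree]\label{ex-cube}
For $l\ge2$ let $G_l'=G(\zz_2^l,S_l,\{w\})$, where $w$ has weight one. Lemma \ref{lem-zz} and the Poincar\'e inequality on the cube give $\cP\le Cl$. The set $A=\{z_1=0\}$ has $Q(\partial A)\le1/l$, so $\cC\ge l/2$. The Hamming weight of $z$ is $1$-Lipschitz and has variance $l/4$. By \eqref{classical},
$$
\cC\asymp\cP\asymp\sigma^2\asymp l .
$$
Thus the bound on $\cC$ in \eqref{main} is attained.
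\end{example}

\begin{example}[Concentration with the smallest possible gap]
Consider $G_{k,m}$ with $m\ge n^3$. Every $z\in M$ is a sum of $m+1$ sign vectors, ordered so that each coordinate changes sign at most once. Hence
$$
D\le m+1+(n+2)\,{\rm diam}(\Gamma_n)\le Cm .
$$
On the other hand $m^2\asymp\cP\le CD^2$ by the path method. So
$$
\cP\asymp D^2,\qquad \cC\asymp D,\qquad \cT\asymp\frac{D^2}{k^2},\qquad \cI\asymp\frac{D^2}k,\qquad\cG\asymp\frac{D^4}{k^2}.
$$
The path bounds for $\cP$ and $\cC$ are of the right order here, as on the circle. The bounds of \cite{MWW} for $\cI$ and $\cG$ are too large by unbounded factors. Rescaled to diameter one, these graphs form a L\'evy family as $k\to\infty$, although their rescaled spectral gaps $D^2/\cP$ stay bounded.
\end{example}

\begin{example}[Wreath products]\label{ex-wr}
Let $l\ge8$, $\Gamma=S_l$ and $m=\lceil\log|\Gamma|\rceil$. The vertices of $\Gamma\wr\zz_m$ are the pairs $((\gamma_j)_{j\in\zz_m},i)$. A move either changes $i$ by $\pm1$ or multiplies $\gamma_i$ by a generator. The distance between two vertices is at most $2m+\sum_j\rho_\Gamma(\gamma_j,\gamma_j')$.

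By \eqref{expconc} and the diameter bound, $\cT(\Gamma)\le Cm$. Tensorization \cite{Led} gives $W_1(\nu,\mu)\le Cm(1+\sqrt{H(\nu|\mu)})$ on the wreath product. Applied to the level sets of a Lipschitz function, this yields Gaussian tails, and hence $\cT\le Cm^2$.

Let $\psi$ be a tent function supported on $0<i<m/2$. Let $f$ be the product of $\psi(i)$ and the indicator that $\gamma_j$ is the identity for all $m/2\le j<m$. Then $\EE(f,f)\le C\mu(f^2)/m^2$. The support of $f$ has measure at most $e^{-cm^2}$, so ${\rm Ent}_\mu(f^2)\ge cm^2\mu(f^2)$. Therefore
$$
\cLS\ge cm^4\ge c\,\cT^2 .
$$
\end{example}

\begin{remark}
By Corollary \ref{cor-LS} and Example \ref{ex-wr}, the best exponent $\alpha$ in $\cLS\lesssim\cT^\alpha$, for vertex-transitive graphs of bounded degree, lies in $[2,5/2]$. We have not determined it.
\end{remark}

\subsection{The range of $(\sigma,\cP,\cC)$}

By \eqref{classical} and Theorem \ref{thm-up}, vertex-transitive graphs of bounded degree satisfy
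$$
\sigma^2\lesssim\cP\lesssim\min\{\sigma^3,\cC^2\},\qquad\cC\lesssim\sigma^2 .
$$
There is no other constraint, once the bound on the degree exceeds an absolute constant.

\begin{thm}
Let $s,P,h\ge1$ be real numbers with
$$
s^2\le P\le\min\{s^3,h^2\},\qquad h\le s^2 .
$$
Then there is a finite connected Cayley graph of degree at most $C$ with
$$
\sigma\asymp s,\qquad\cP\asymp P,\qquad\cC\asymp h .
$$
\end{thm}

\begin{proof}
Let $k=\lfloor\sqrt P/s\rfloor\ge1$, and let $m$ be the least odd integer with $m\ge\max\{3,\sqrt P\}$. Then $k^3\le P^{3/2}/s^3\le\sqrt P\le m$. By Theorem \ref{thm-ex}, the triple $(\sigma,\cP,\cC)$ of $G_{k,m}$ is of order $(s,P,\sqrt P)$. By Example \ref{ex-cube} with $l=\lceil h\rceil+1$, the triple of $G_l'$ is of order $(\sqrt h,h,h)$.

Take the Cartesian product of these two Cayley graphs. Each of the three constants of the product is comparable to the larger of its values on the factors. For the lower bounds, use functions of one coordinate. For the upper bounds, write $f-\mu(f)=(f-\bar f)+(\bar f-\mu(f))$, where $\bar f$ is the average over one factor, and estimate each term in $L^2$ (for $\sigma$ and $\cP$) or in $L^1$ (for $\cC$). The normalizations of $Q$ differ by bounded factors, since the degrees are bounded.

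Finally $\sqrt h\le s$, $h\le s^2\le P$ and $\sqrt P\le h$. So the triple of the product is of order $(s,P,h)$.
\end{proof}

\end{document}
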